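\documentclass[11pt,oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\cube{[0,1]^d}\def\R{\mathbb{R}}\def\1{\mathbf{1}}\def\eps{\varepsilon}
\def\Dcal{\mathcal{D}}\def\Ecal{\mathcal{E}}\def\Ncal{\mathcal{N}}\def\Rcal{\mathcal{R}}
\def\Lcal{\mathcal{L}}\def\Kcal{\mathcal{K}}\def\Ocal{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\dist}{dist}

\title{\bf Hierarchical Besov-Laplace priors for binary classification: optimal above the critical smoothness, inconsistent at edges}
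\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary classification on $\cube$ with a Besov-Laplace prior on the log-odds, whose regularity and scale receive a fixed hyper-prior, such as the product of a uniform and a gamma law. We find a sharp transition at smoothness $d$. If the response function lies in the Besov space $B^{\alpha_0}_1$ with $\alpha_0>d$, and is not identically $1/2$, the posterior adapts at the minimax rate. This answers a question of Dolmeta and Giordano. For every $\alpha_0<d$, the same posterior is inconsistent at some elements of $B^{\alpha_0}_1$. When $d\ge2$, a smooth surface with a single jump across a sphere is enough. The posterior can then become certain that the classes are almost separable, although the labels are fair coin flips on almost the whole domain. The cause is that the fine scales of the prior turn into latent noise, which changes the link function to one under which the edge is cheaper. We also determine how fast the hyper-prior must vanish at the critical regularity to prevent this.
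\end{abstract}

\tableofcontents

\section{Introduction}\label{Sec:Intro}

In binary classification, a label $Y\in\{0,1\}$ is to be predicted from a covariate $X\in\cube$ on the basis of $n$ labeled points. The object to be learnt is the probability response function $p(x)=\Pr(Y=1|X=x)$. The usual nonparametric Bayesian model writes $p=H\circ w$, with $H$ the logistic function, and places a prior on $w$. When $p$ is expected to have thresholds or edges, a prominent choice is the Besov-Laplace prior of \cite{LSS09}. This is a wavelet series with independent Laplace coefficients, governed by a regularity $\alpha>d$ and a scale $\tau>0$.

The frequentist theory of these priors goes back to \cite{ADH21}. With $\alpha$ and $\tau$ tuned to the truth, they attain minimax rates over the spatially inhomogeneous Besov spaces $B^{\alpha_0}_1$, on which Gaussian priors are suboptimal in $L^2$, \cite{AW24}. Sharp rates for deterministic tuning are derived in \cite{DFG24}, and classification is treated in \cite{G25}. In practice the hyper-parameters have to be learnt. In the white noise model, Agapiou and Savva \cite{AS24} proved adaptation with hyper-priors on both, keeping $\alpha$ away from $d$ and truncating $\tau$ at an $n$-dependent level. For classification, Dolmeta and Giordano \cite{DG25}, following \cite{G23}, obtained adaptive $L^1$-rates for $\alpha_0>d$. They set $\tau=n^{-d/(2\alpha+d)}$ and give $\alpha$ a density proportional to $\exp(-n^{d/(2\alpha+d)})$. Heavier tails offer another route to adaptation, with guarantees for tempered posteriors in classification, \cite{AC24}; see also \cite{ACE26}.

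Two questions remain after \cite{DG25}. The first, posed there, is whether ordinary hyper-priors that do not depend on $n$ would suffice. The second is what happens for $\alpha_0<d$. Functions in $B^{\alpha_0}_1$ with $\alpha_0>d$ are continuous, whereas the surfaces that motivate the prior, and on which it is tested, have jumps.

In this article we address both, for a class of fixed hyper-priors that includes a uniform law for $\alpha$ combined with a gamma, inverse-gamma or half-Cauchy law for $\tau$. For $\alpha_0>d$ and $p_0\not\equiv1/2$, the posterior contracts at the minimax rate, in $L^2$ and without logarithmic factors (Theorem \ref{Theo:Rates}). For $\alpha_0<d$ one might expect slower rates. We show that consistency itself is lost (Theorem \ref{Theo:Incons}). In dimension $d\ge2$ this happens whenever a smooth response function, moderate on some part of the domain, is multiplied by a constant $e^\Delta>1$ on a ball where it is uniformly of a sufficiently small order. The model is well specified, the truth is in the Kullback-Leibler support of the prior, and the prior is proper and lives on continuous functions. Yet, as $\Delta$ grows, the posterior draws become nearly $\{0,1\}$-valued across the whole domain, far from the edge as well. Theorem \ref{Theo:Repair} gives the critical decay of the hyper-prior at $\alpha=d$ beyond which consistency is restored.

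Posterior inconsistency is a classical topic. The example in \cite{BSW99} shows how prior mass on rapidly oscillating densities can defeat strong consistency, with a prior designed for the purpose. For hierarchical priors on step functions in binary regression, the known results are reassuring: under any hyper-prior with infinite support, consistency can fail only at the single function $p_0\equiv1/2$, \cite{DF93,CL06}. We know of no earlier example in this model where a standard prior with routine hyper-priors fails on a whole family of piecewise smooth truths.

The mechanism is the following. As $\alpha\downarrow d$, the fine scales of the prior act on the data as independent latent noise, or a `nugget'. It is well known that such noise moves the logistic link towards the probit, e.g.~\cite{N97}. A jump between two small probabilities is shorter on the probit scale, and so attracts a smaller Laplace penalty. We prove that the marginal likelihood prefers the noisy explanation by a factor that is exponential in a power of $n$. The two explanations differ only in the constant in the exponent, so we need bounds on the marginal likelihood that lose no logarithm. The lower bound cannot come from the prior mass near $p_0$, since the draws that explain the data best are far from $p_0$.

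Section \ref{Subsec:Notation} fixes notation. The prior and the results are presented in Section \ref{Sec:Model}, and their scope is discussed in Section \ref{Sec:Discussion}. All proofs are in Appendix \ref{Sec:Proof}.

\subsection{Main notation}\label{Subsec:Notation}

We write $\|\cdot\|_r$ for the norm of $L^r(\cube)$, $|B|$ for Lebesgue measure, and $\Dcal_j$ for the closed dyadic cubes of side $2^{-j}$. Positive constants $c,C$ may change from line to line, and $\lesssim,\gtrsim,\simeq$ denote inequalities up to such constants.

Fix $\bar\alpha>d$, arbitrarily large, and an integer $S>\bar\alpha$. Let $(\psi_{jk})_{j\ge j_0,k}$ be an orthonormal basis of $S$-regular, boundary corrected tensor Daubechies wavelets, \cite{CDV93}, \cite[Section 4.3]{GN16}. Level $j$ has of order $2^{jd}$ elements. The scaling functions are included in level $j_0$, and all higher levels are orthogonal to polynomials of degree less than $S$. We use the normalization $\phi_{jk}:=2^{-jd/2}\psi_{jk}$. For $w=\sum w_{jk}\phi_{jk}$, let $w_{<j}$ and $w_{\ge j}$ be the sums over the indicated levels. The Besov space $B^\alpha_1$ has norm
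$$\|w\|_{B^\alpha_1}:=\sum_j2^{j(\alpha-d)}\sum_k|w_{jk}|.$$
With $\Gamma_j:=\sum_k\phi_{jk}^2$, we use the following properties, the last three for $j>j_0$.
\begin{enumerate}[label=(W\arabic*),itemsep=0pt]
\item Each $\phi_{jk}$ is bounded by $C$, is $C2^j$-Lipschitz, and is supported in a cube of side $\simeq2^{-j}$. A point lies in at most $C$ of these cubes per level.
\item The span of the levels below $j$ contains the constants. Each of its elements $u$ is Lipschitz on every $Q\in\Dcal_j$, with constant $C2^j\sup_Q|u|$.
\item $\Gamma_j$ has average $2^d-1$ on every $Q\in\Dcal_j$ at distance at least $C2^{-j}$ from the boundary.
\item For some fixed $m_0$, we have $\sum_{i=j}^{j+m_0}\Gamma_i\ge c$ on $\cube$.
\end{enumerate}
Here (W2) holds because the rescaled restrictions to $Q$ lie in finitely many finite-dimensional spaces. For (W4), the kernel $K_j$ of the projection $w\mapsto w_{<j}$ has range $C2^{-j}$ and reproduces constants. Hence $K_j(x,x)\simeq2^{jd}$, while $K_{j+m_0+1}(x,x)-K_j(x,x)=\sum_{i=j}^{j+m_0}2^{id}\Gamma_i(x)$.

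\section{Besov-Laplace priors with fixed hyper-priors}\label{Sec:Model}

The data $D^{(n)}=\{(X_i,Y_i)\}_{i=1}^n$ are independent pairs with
$$X_i\sim\mu,\qquad Y_i|X_i\sim\text{Bernoulli}(p(X_i)),$$
where $\mu$ has a density on $\cube$ that is bounded and bounded away from zero. Their law is $P_p$, with expectation $E_p$. The likelihood is $L^{(n)}(p)=\prod_ip(X_i)^{Y_i}(1-p(X_i))^{1-Y_i}$. We write
$$\Rcal(p):=\int\min(p,1-p)\,d\mu\in[0,1/2]$$
for the Bayes misclassification risk under $p$.

\subsection{The prior model}\label{Subsec:Prior}

For $\lambda=(\alpha,\tau)\in(d,\bar\alpha]\times(0,\infty)$, let $\Pi_\lambda$ be the law of
\begin{equation}\label{Eq:Prior}
W=\tau\sum_{j\ge j_0}\sum_k2^{-j(\alpha-d/2)}\xi_{jk}\psi_{jk},
\end{equation}
where the $\xi_{jk}$ are independent with density $2^{-1/2}e^{-\sqrt2|t|}$. The weights are constant within levels, as in \cite{AW24}. The condition $\alpha>d$ is exactly the one under which \eqref{Eq:Prior} defines a function in $L^2$, and that function is then continuous. We set $p=H\circ W$ with $H(t)=e^t/(1+e^t)$.

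The pair $\lambda$ receives a hyper-prior $\pi$ that does not depend on $n$. Our only assumption is that it has a density satisfying
\begin{equation}\label{Eq:Hyper}
\pi(\alpha,\tau)\ge c\exp\Big(-\frac C\tau-\frac C{\sqrt{\alpha-d}}\Big),\qquad d<\alpha\le\bar\alpha,\quad0<\tau\le1.
\end{equation}
This allows a uniform or truncated gamma law for $\alpha-d$, with an independent gamma, inverse-gamma, log-normal or half-Cauchy law for $\tau$. Let $\Pi$ be the joint law of $(\lambda,W)$ and $\Pi(\cdot|D^{(n)})$ the posterior. We call the posterior consistent at $p_0$ if $E_{p_0}\Pi(\|p-p_0\|_1>\eta|D^{(n)})\to0$ for all $\eta>0$.

\subsection{Adaptive posterior contraction rates}

\begin{theorem}\label{Theo:Rates}
Assume \eqref{Eq:Hyper}. Let $p_0=H\circ w_0$ with $w_0\in B^{\alpha_0}_1$ for some $\alpha_0\in(d,\bar\alpha]$, and $p_0\not\equiv1/2$. Then, for $M$ large enough,
$$E_{p_0}\Pi\Big(\|p-p_0\|_2>Mn^{-\frac{\alpha_0}{2\alpha_0+d}}\,\Big|\,D^{(n)}\Big)\to0.$$
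\end{theorem}

This is the minimax rate, cf.~\cite{DJ98}. It shows that neither the rescaling nor the $n$-dependent hyper-prior of \cite{DG25} is needed, and it strengthens the loss from $L^1$ to $L^2$. No upper bound on $\pi$ is imposed, for large $\tau$ or for $\alpha$ near $d$. Overly rough priors are thus discarded by the data alone. The excluded function is the prior mean of $p$, the same exception as in \cite{DF93,CL06}.

\subsection{Inconsistency below the critical smoothness}

We describe the singularities of the truth as follows.

\begin{definition}\label{Def:Profile}
A measurable $g:\cube\to[0,1]$ is a \emph{singular profile of order} $\beta\in(0,d)$ if:
\begin{enumerate}[label=(S\arabic*),itemsep=0pt]
\item There is a Lipschitz function $r_g\ge0$, with $|\{r_g\le t\}|\le Ct^\beta$ for all $t>0$, such that $g$ is $C^S$ on $\{r_g>0\}$ and $|\partial^\nu g|\le Cr_g^{-|\nu|}$ there for $|\nu|\le S$.
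\item For all large $j$ there are at least $c2^{j(d-\beta)}$ cubes $R^+\in\Dcal_j$ on which $g=1$, each within distance $C2^{-j}$ of a cube $R^-\in\Dcal_j$ on which $g=0$.
\end{enumerate}
\end{definition}

The main example is an \emph{edge}. For $d\ge2$, the indicator of a ball or cube $A\subset(0,1)^d$ has order $\beta=1$, with $r_g=\dist(\cdot,\partial A)$.

Every order, in every dimension, is attained by a \emph{Doppler signal}. Let $\chi_0:\R\to[0,1]$ be smooth and periodic, equal to $0$ on one interval and to $1$ on another. Put $g(x)=\chi_0(|x-x_0|^{-\gamma})$ in a small ball around an interior point $x_0$, chosen so that $g$ vanishes near its boundary, and $g=0$ outside. Then (S1) holds with $r_g=|x-x_0|^{1+\gamma}$ and $\beta=d/(1+\gamma)$. The cubes in (S2) are found in the shell where $r_g$ is a large constant multiple of $2^{-j}$.

\begin{theorem}\label{Theo:Incons}
Assume \eqref{Eq:Hyper}. Let $g$ be a singular profile of order $\beta$, let $U\subset\cube$ be a closed cube disjoint from $\supp g$, and let $\Delta>0$. There exist $q_0,\eta,K>0$ with the following property. Let $0<q\le q_0$, and let $f:\cube\to(0,1)$ be any $C^S$ function with
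$$\tfrac14\le f\le\tfrac34\ \text{ on }U,\qquad\tfrac q2\le f\le q\ \text{ on a neighborhood of }\supp g.$$
Then, for the ground truth $p_0=fe^{\Delta g}$,
$$E_{p_0}\Pi\Big(\|p-p_0\|_1\ge\eta,\ \ \Rcal(p)\le\frac{C_0}{\sqrt\Delta},\ \ \alpha-d\le Kn^{-\frac{2\beta}{\beta+2d}}\,\Big|\,D^{(n)}\Big)\to1.$$
The constant $C_0$ depends only on the wavelet basis and on $\bar\alpha$.
\end{theorem}

For $g=\1_A$, the truth describes an event that is rare near $A$ and whose probability is multiplied by $e^\Delta$ on entering $A$. Any relative risk $e^\Delta>1$ is allowed. The truth is fixed and bounded away from $0$ and $1$, and the posterior leaves a fixed neighborhood of it along the full sequence of sample sizes. For large $\Delta$ the failure is extreme.

\begin{corollary}\label{Cor:Separable}
Assume \eqref{Eq:Hyper}. For every $\alpha_0\in(0,d)$ and $\eta>0$ there is $p_0\in B^{\alpha_0}_1$, bounded away from $0$ and $1$, such that
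$$\Rcal(p_0)\ge\tfrac12-\eta,\qquad E_{p_0}\Pi\big(\Rcal(p)\le\eta\,\big|\,D^{(n)}\big)\to1.$$
If $d\ge2$, the display also holds for some $p_0$ that is smooth except for a jump across one sphere.
\end{corollary}

Thus the threshold $d$ in Theorem \ref{Theo:Rates} cannot be lowered, even if one asks only for consistency.

\begin{remark}[The balance behind the proof]
Suppose that $\alpha$ is very close to $d$, so that all the levels resolved by the data have about the same amplitude $\eps$. Being this diffuse on $U$ costs of order $n\eps^2$ in log marginal likelihood. Fitting the singularities down to level $j$ costs $2^{j(d-\beta)}/\eps$ times the size of the latent jump, and ignoring the finer levels costs $nq2^{-j\beta}$. On the logistic scale the jump is about $\Delta$. On the probit scale it is about $\Delta/\sqrt{2\log(1/q)}$, while the other two costs keep their order. A nugget producing a nearly probit link requires only $\alpha-d\simeq\eps^2$, which is cheap under \eqref{Eq:Hyper}.
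\end{remark}

\begin{remark}[Tempered posteriors]
Every $p_0$ above is in the Kullback-Leibler support of $\Pi$. Raising the likelihood to a fixed power in $(0,1)$ therefore gives a consistent procedure, \cite{WH01}. Theorem \ref{Theo:Incons} is thus a natural instance in which guarantees for tempered posteriors do not extend to the posterior itself.
\end{remark}

\subsection{Restoring consistency}

\begin{theorem}\label{Theo:Repair}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let $\pi$ be any probability distribution on $[d+a_*,\bar\alpha]\times(0,\infty)$, with $a_*>0$. Then the posterior is consistent at every measurable $p_0$ that is bounded away from $0$ and $1$.
\item Let $\pi(\alpha,\tau)\propto\exp(-(\alpha-d)^{-b})\,\pi_2(\tau)$, where $b>0$ and $\pi_2(\tau)\ge ce^{-C/\tau}$ on $(0,1]$. For profiles of order $\beta$, Theorem \ref{Theo:Incons} remains true if $b<d/\beta-1/2$. If $b>d/\beta-1/2$, the posterior is consistent at all the ground truths in that theorem.
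\end{enumerate}
\end{theorem}

For edges the critical exponent is $b=d-1/2$. In particular, the decay $e^{-1/(\alpha-d)}$ of an inverse-gamma law is insufficient in every dimension $d\ge2$. Keeping the regularity away from its critical value, as is done in \cite{AS24}, is therefore more than a technical convenience.

\section{Discussion}\label{Sec:Discussion}

With routine hyper-priors, the Besov-Laplace posterior is rate optimal above smoothness $d$ and can be inconsistent at every smoothness below it. A fixed gap between $d$ and the support of $\alpha$ is a simple safeguard. We close with the limits of these results.

Theorem \ref{Theo:Incons} gives a sufficient condition for inconsistency, and the value of $q_0$ produced by the proof is very small. We do not claim that every edge causes inconsistency. An exact criterion would require the leading constant of the log marginal likelihood. The borderline $\alpha_0=d$, where step functions of one variable sit, is not covered, and neither is $p_0\equiv1/2$ under \eqref{Eq:Hyper}.

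The results concern the infinite series \eqref{Eq:Prior} with a free scale. They do not contradict \cite{DG25}, where the scale is tied to $\alpha$ and $n$. The nugget is carried by about $1/(\alpha-d)$ levels, which under the posterior is at least a power of $n$. An implementation that retains polynomially many coefficients has only $O(\log n)$ levels, and Theorem \ref{Theo:Incons} does not apply to it. It does indicate that such a truncation should be treated as part of the model, since the discarded levels are not small under the exact posterior. The behavior of the analogous Gaussian and Mat\'ern hierarchies remains open.

\clearpage
\begin{center}\LARGE\textbf{Supplementary Material}\end{center}
\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{Sec:Proof}

Put $a:=\alpha-d\le\bar a:=\bar\alpha-d$. Then $W=\sum_js_j\sum_k\xi_{jk}\phi_{jk}$, and we set
$$s_j:=\tau2^{-ja},\qquad v_j^2:=\sum_{i\ge j}s_i^2=\frac{s_j^2}{1-4^{-a}},\qquad\theta_j:=\frac{s_j}{1+v_j}.$$
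The number $v_j$ measures the nugget at resolution $j$, and $\theta_j$ is the amplitude of level $j$ relative to the total latent noise. Note that $\theta_j\le1$ and that $\theta_j$ is nonincreasing in $j$. We write $\mathbb E_j,\mathbb P_j,\Var_j$ for conditioning on $W_{<j}$ under $\Pi_\lambda$, and $\langle\cdot\rangle_R$ for the $\mu$-average over $R$. Constants never depend on $n$, $j$ or $\lambda$.

Call a sequence of sets $B_n$ \emph{negligible} if $E_{p_0}\Pi(B_n|D^{(n)})\to0$, and let $Z_n:=\int L^{(n)}(p)/L^{(n)}(p_0)\,d\Pi$. We use four standard facts.

\begin{enumerate}[label=(F\arabic*)]
\item If $P_{p_0}(Z_n\ge e^{-F_n})\to1$, $P_{p_0}(\Ecal_n)\to1$ and $\int_{B_n}P_p(\Ecal_n)\,d\Pi=o(e^{-F_n})$, then $B_n$ is negligible. This follows from Bayes' formula and Fubini's theorem. Its use to localize hyper-parameters follows \cite{RS17}.
\item If $\eps_n\to0$, $n\eps_n^2\to\infty$ and
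\begin{equation}\label{Eq:PM}
\Pi(\|W-w_0\|_2\le C\eps_n)\ge e^{-Cn\eps_n^2},
\end{equation}
then $P_{p_0}(Z_n\ge e^{-C'n\eps_n^2})\to1$; see \cite[Lemma 8.1]{GGV00} and \cite[Lemma 3.2]{VZ08}.
\item Let $d_H$ be the Hellinger distance between the laws of one observation. Suppose that a set of response functions is covered by $e^{n\eta_n^2}$ balls of radius $\eta_n$, with $n\eta_n^2\to\infty$. For large $M$ there are events with $P_{p_0}(\Ecal_n)\to1$ and $P_p(\Ecal_n)\le e^{-cM^2n\eta_n^2}$ for all $p$ in the set with $d_H(p,p_0)>M\eta_n$, \cite[Theorem 7.1]{GGV00}. Moreover, $\|p-p'\|_2^2\lesssim d_H^2(p,p')\lesssim\|p-p'\|_1$ and $d_H(H\circ w,H\circ w')\lesssim\|w-w'\|_\infty$.
\item As measures, $\Pi_\lambda\ge\exp(-\sqrt2\|w\|_{B^\alpha_1}/\tau)\,\mathrm{Law}_\lambda(w+W)$. This follows by bounding the ratios of the Laplace densities.
\end{enumerate}

\subsection{Proof of Theorem \ref{Theo:Rates}}

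\emph{Step 1: consequences of prior mass.} Let $\pi$ be arbitrary, let $w_0$ be bounded, and suppose that \eqref{Eq:PM} holds for a sequence $\eps_n$ as in (F2). We claim that there are $K$ and $J=J_n$, with $2^{Jd}\simeq n\eps_n^2$, such that for every $a_*>0$ and $M$ large enough,
\begin{equation}\label{Eq:Negl}
\{\theta_J>K\eps_n\}\quad\text{and}\quad\{a\ge a_*,\ \|p-p_0\|_2>M\eps_n\}\quad\text{are negligible.}
\end{equation}
For the first set, take $2^{Jd}$ a large multiple of $n\eps_n^2$ and combine Lemma \ref{Lem:Diffuse}, for $U=\cube$, with (F1) and (F2). If $a\ge a_*$ then $v_J\lesssim s_J$, so $\theta_J\le K\eps_n$ implies $s_J\le2K\eps_n$ for large $n$. Lemma \ref{Lem:Net} gives one set of at most $e^{Cn\eps_n^2}$ functions which, for all these $\lambda$, approximates $W$ uniformly within $C\eps_n$ outside an event of prior probability $e^{-(C'+1)n\eps_n^2}$. Now (F1) and (F3) prove the claim.

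\emph{Step 2: prior mass.} Let $\eps_n=n^{-\alpha_0/(2\alpha_0+d)}$ and $k_n=n\eps_n^2$, so that $2^{Jd}\simeq k_n$ means $2^{-J\alpha_0}\simeq\eps_n$. Consider $\alpha\in[\alpha_0-1/\log n,\alpha_0]$ and $\tau\in[1/k_n,2/k_n]$. By \eqref{Eq:Hyper}, this rectangle has mass at least $e^{-Ck_n}$. On it, $s_J\lesssim\eps_n$ and $\|w_0\|_{B^\alpha_1}/\tau\lesssim k_n$. Lemma \ref{Lem:Net} and (F4) then give \eqref{Eq:PM}.

\emph{Step 3: nearly critical regularities.} Take $a_*=(\alpha_0-d)/2$. By \eqref{Eq:Negl}, it remains to show that $\{a<a_*,\ \theta_J\le K\eps_n\}$ is negligible. On this set,
$$\theta_{j_0}\le2^{Ja_*}\theta_J\lesssim2^{-J(d+a_*)}=o(1/k_n).$$
Since $p_0\not\equiv1/2$, there is a Borel set $B$ with $|\int_B(p_0-1/2)d\mu|=2\eta>0$. By symmetry, $\int_B(p-1/2)d\mu$ has mean zero under $\Pi_\lambda$. By Lemma \ref{Lem:Conc} with $j=j_0$, it exceeds $\eta$ in absolute value with probability at most $2e^{-c/\theta_{j_0}}$, which is $o(e^{-C'k_n})$. The remaining $p$ are separated from $p_0$ by the statistic $n^{-1}\sum_iY_i\1_B(X_i)$, with errors at most $2e^{-cn}$ by Hoeffding's inequality. Fact (F1) concludes the proof. \qed

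\subsection{Proof of Theorem \ref{Theo:Incons} and Corollary \ref{Cor:Separable}}

Here $c,C$ and the constants in $\lesssim,\simeq$ may depend on $g,U,\Delta$, but \emph{not on $q$ or $f$}. Constants in $O(\cdot)$, and the meaning of `large $n$' or `large $j$', may depend on $q$ and $f$. Let $\Omega$ be a neighborhood of $\supp g$ on which $q/2\le f\le q$. Let $\Phi$ be the standard normal distribution function, $t_q:=\Phi^{-1}(q)$ and $\omega:=1/|t_q|$, so that $\omega\to0$ as $q\to0$. Define $\eps_n$, $\delta_n$ and $J$ by
\begin{equation}\label{Eq:Scales}
n\eps_n^{1+2d/\beta}=q^{d/\beta-1},\qquad n\delta_n^{1+2d/\beta}=\omega\,q^{d/\beta-1},\qquad2^{Jd}\simeq n\eps_n^2.
\end{equation}
Then $\delta_n/\eps_n=\omega^{\beta/(\beta+2d)}$. Also $n\delta_n^3\to\infty$, because $\beta<d$.

\emph{Step 1: the truth on a nearly probit scale.} For $\sigma\ge1$, with $Z$ standard normal and $\zeta$ logistic, set
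\begin{equation}\label{Eq:G}
G(t):=EH(\sigma(t+Z))=E\Phi(t-\zeta/\sigma).
\end{equation}
Fix $\sigma=\sigma(q)$ so large that $\|G-\Phi\|_{C^S(\R)}\le q^2$. We have
$$\frac{\Phi(t_q+\omega y)}q=\frac{\int_{-\infty}^ye^{s-\omega^2s^2/2}ds}{\int_{-\infty}^0e^{s-\omega^2s^2/2}ds}.$$
Consequently, as $q\to0$,
\begin{equation}\label{Eq:Exp}
G(t_q+\omega y)/q\to e^y\quad\text{in $C^S$ on compact sets.}
\end{equation}
It follows that $G^{-1}(qe^y)=t_q+\omega\Psi_q(y)$, where $\Psi_q$ tends to the identity in the same sense. Write $z_0:=G^{-1}\circ p_0=G^{-1}\circ f+h$. The first term is $C^S$. The second vanishes off $\supp g$, and on $\Omega$
$$h=\omega\big[\Psi_q(\log(f/q)+\Delta g)-\Psi_q(\log(f/q))\big].$$
For small $q$ we get $|h|\le C\omega$. For $|\nu|=S$, the chain rule and (S1) give
$$|\partial^\nu h|\le C\omega r_g^{-S}+O(r_g^{1-S})\le C\omega r_g^{-S}+O(1),$$
where the $O$-term collects all the products that involve a derivative of $f$.

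Let $\rho_j:=\min\{1,(2^jr_g)^{-S}\}$, so that $\int\rho_j\le C2^{-j\beta}$ by (S1). Since $r_g$ is Lipschitz, the vanishing moments give $|z_{0,jk}|\le C\omega\rho_j(x)+O(2^{-jS})$ for every $x$ in the supporting cube of $\phi_{jk}$. Therefore
\begin{equation}\label{Eq:Coef}
\sum_k|z_{0,jk}|\le C\omega2^{j(d-\beta)}+O(2^{j(d-S)}),\qquad|z_0-z_{0,<j}|\le C\omega\rho_j+O(2^{-jS})\quad\text{a.e.}
\end{equation}
For the second bound, sum over the levels from $j$ on at points where $2^jr_g\ge1$, and elsewhere use that $h\mapsto h_{<j}$ is uniformly bounded on $L^\infty$. For large $j$ the term $C\omega\rho_j$ can be omitted off $\Omega$. The same argument shows that $p_0$ and $w_0=H^{-1}\circ p_0$ satisfy \eqref{Eq:Coef} with $O(1)$ in place of $C\omega$.

For a bounded function $z$ put
$$\chi_z:=\frac{|p_0-G(z)|}{\sqrt{G(z)(1-G(z))}}.$$
Let $z=z_{0,<j}$ with $j$ large. On $\Omega$, both $z$ and $z_0$ are within $C\omega$ of $t_q$. So \eqref{Eq:Exp} gives $G(z)\simeq q$ and $|G(z)-p_0|\le Cq|z-z_0|/\omega$ there. With \eqref{Eq:Coef}, this yields $\int\chi_z^2d\mu\le C_1q2^{-j\beta}$ for large $j$, with $C_1$ independent of $q$ and $f$.

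\emph{Step 2: lower bound for the marginal likelihood.} Let $j'$ be the least integer with $C_1q2^{-j'\beta}\le\delta_n^2$, and put $z_n:=z_{0,<j'}$. Define
\begin{equation}\label{Eq:Box}
\Lambda_n:=\Big\{\lambda:\ \delta_n\le\frac\tau\sigma\le2\delta_n,\quad\Big|\frac{(2^d-1)\tau^2}{\sigma^2(1-4^{-a})}-1\Big|\le\frac1n\Big\}.
\end{equation}
On $\Lambda_n$ we have $a\simeq\delta_n^2$, and $\Lambda_n$ has area at least $c\delta_n^3/n$. By \eqref{Eq:Hyper},
\begin{equation}\label{Eq:BoxMass}
-\log\pi(\Lambda_n)=O(1/\delta_n)=o(n\delta_n^2).
\end{equation}
Since $2^{j'a}\to1$, \eqref{Eq:Coef} and \eqref{Eq:Scales} show that on $\Lambda_n$, for large $n$,
$$\frac{\|\sigma z_n\|_{B^\alpha_1}}\tau\le\frac{C\omega2^{j'(d-\beta)}}{\delta_n}\le\frac{C\omega}{\delta_n}\Big(\frac q{\delta_n^2}\Big)^{d/\beta-1}=Cn\delta_n^2.$$
By (F4) and Lemma \ref{Lem:Evidence}, the bound $\int L^{(n)}(p)/L^{(n)}(p_0)\,d\Pi_\lambda\ge e^{-Cn\delta_n^2}$ fails with probability $o(1)$, uniformly over $\Lambda_n$. By Fubini's theorem and Markov's inequality, with probability tending to one it holds on a subset of $\Lambda_n$ carrying half of its $\pi$-mass. Hence
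\begin{equation}\label{Eq:Zn}
P_{p_0}\Big(Z_n\ge\exp\big(-C\omega^{\frac{2\beta}{\beta+2d}}\,n\eps_n^2\big)\Big)\to1.
\end{equation}

\emph{Step 3: a nugget must be present.} By (F1) and \eqref{Eq:Zn}, a sequence of sets is negligible as soon as $\int_{B_n}P_p(\Ecal_n)d\Pi\le Ce^{-cn\eps_n^2}$ for events with $P_{p_0}(\Ecal_n)\to1$, provided that $q$ is small enough in terms of $c$. We use this finitely many times, with constants $c$ that do not depend on $q$ or $f$. This determines $q_0$.

By Lemma \ref{Lem:Diffuse} with $\kappa=1/4$, the set $\{\theta_J>K\eps_n\}$ is negligible for a suitable $K$. By Lemma \ref{Lem:Edge}, so is $\{\theta_J\le K\eps_n,\ v_J\le v_*\}$, where $v_*=\sqrt{c_0\Delta}$. The posterior thus concentrates on $\{\theta_J\le K\eps_n,\ v_J>v_*\}$. On this set,
$$\sqrt{1-4^{-a}}=\theta_J\,\frac{1+v_J}{v_J}\le C\eps_n,$$
which gives the assertion on $\alpha$.

\emph{Step 4: conclusion.} If $v_J>v_*$, the conditional density of $W(x)$ given $W_{<J}$ is at most $C/v_*$, by Lemma \ref{Lem:Marg}. As $\min(H,1-H)$ is integrable, $\mathbb E_J\Rcal(p)\le C_0/(2\sqrt\Delta)$, with $C_0$ as in the theorem. For $x\in U$ and $y\le1/8$, the set $\{t:|H(t)-p_0(x)|\le y\}$ has length at most $Cy$. Therefore $\mathbb E_J\int_U|p-p_0|d\mu\ge c$. Lemma \ref{Lem:Conc} applies to both functionals. For a small $\eta>0$ it gives
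$$\Pi_\lambda\big(\Rcal(p)>C_0/\sqrt\Delta\ \text{ or }\ \|p-p_0\|_1<\eta\big)\le4e^{-c2^{Jd}}\qquad\text{whenever }v_J>v_*.$$
This event is therefore negligible as well, which proves the theorem.

For the corollary, take a Doppler profile of order $\beta\in(\alpha_0,d)$, or the indicator of a ball if $d\ge2$. Choose it with support in the interior of a small ball of $\mu$-measure at most $\eta$. Let $f$ be smooth and equal to $1/2$ outside that ball, and take $\Delta=(C_0/\eta)^2$. Then $\Rcal(p_0)\ge(1-\eta)/2$. In the Doppler case, $p_0\in B^{\alpha_0}_1$ by the version of \eqref{Eq:Coef} for $p_0$. \qed

\subsection{Proof of Theorem \ref{Theo:Repair}}

(i) By Lemma \ref{Lem:Net} and (F4), every $\Pi_\lambda$ charges every $L^2$-ball. So \eqref{Eq:PM} holds for some slowly vanishing $\eps_n$, and \eqref{Eq:Negl} applies.

(ii) The proof of Theorem \ref{Theo:Incons} used the hyper-prior only through \eqref{Eq:BoxMass}. Now $-\log\pi(\Lambda_n)=O(\delta_n^{-1}+\delta_n^{-2b})$, while $n\delta_n^2$ is a multiple of $\delta_n^{1-2d/\beta}$. This settles the case $b<d/\beta-1/2$.

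If $b>d/\beta-1/2$, we can choose $\eps_n=n^{-r}$ with $1/(2+2b)<r<\beta/(\beta+2d)$. Constants may now depend on $p_0$. Take $2^{-j\beta}\simeq\eps_n^2$, so that $\|w_0-w_{0,<j}\|_2\lesssim\eps_n$ by \eqref{Eq:Coef}. For $a\in[a_1,2a_1]$ and $\tau\in[\eps_n,2\eps_n]$, with $a_1>0$ small enough,
$$\|w_{0,<j}\|_{B^\alpha_1}/\tau\lesssim\eps_n^{1-(2d+4a_1)/\beta}\le n\eps_n^2.$$
This rectangle has mass at least $e^{-C/\eps_n}\ge e^{-Cn\eps_n^2}$. So Lemma \ref{Lem:Net} and (F4) give \eqref{Eq:PM}. By \eqref{Eq:Negl} and (F1), the posterior concentrates on $\{\theta_J\le K\eps_n,\ a^{-b}\le Kn\eps_n^2\}$ for large $K$. There,
$$\frac{v_J}{1+v_J}=\frac{\theta_J}{\sqrt{1-4^{-a}}}\lesssim\eps_n(n\eps_n^2)^{1/(2b)}\to0.$$
Thus $v_J\to0$, and $s_J\le2K\eps_n$ for large $n$.

Fix $\eta>0$. The variable $T=\int|p-H\circ W_{<J}|d\mu$ has $\mathbb E_JT\lesssim v_J$. By Lemma \ref{Lem:Conc}, it exceeds $\eta$ with prior probability at most $2e^{-c\eta^22^{Jd}/\eps_n}$, so $\{T>\eta\}$ is negligible. By the last assertion of Lemma \ref{Lem:Net}, the posterior then concentrates on a union of $e^{o(n)}$ Hellinger balls of radius $C\sqrt\eta$. By (F3), the set $\{d_H(p,p_0)>C\sqrt\eta\}$ is negligible for a larger $C$ independent of $\eta$. \qed

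\subsection{Auxiliary results}

The first four lemmas describe the prior. The last two contain the comparison of marginal likelihoods.

\begin{lemma}\label{Lem:Marg}
Let $j>j_0$ and $x\in\cube$. Then $\Var W_{\ge j}(x)\simeq v_j^2$, and the density of $W_{\ge j}(x)$ is at most $C/v_j$. Let $N$ be $W_{\ge j}(x)$ with one term of level at most $j+m_0$ deleted, and let $\zeta$ be an independent logistic variable. For every $A>0$, the density of $\zeta+N$ is at least $c_A/(1+v_j)$ on $\{|t|\le A(1+v_j)\}$.
\end{lemma}

\begin{proof}
The variance bounds follow from (W1), (W4) and $2^{-\bar a}\le s_{i+1}/s_i\le1$. They also hold for $N$. A log-concave density is bounded by the inverse of its standard deviation, which gives the upper bound. The Laplace and logistic laws are normal scale mixtures, \cite{AM74}. So $\zeta+N$ has the law of $\sqrt VZ$, with $Z$ standard normal and independent of $V$. Here $EV\simeq(1+v_j)^2$, and $EV^2\lesssim(EV)^2$ by Minkowski's inequality. By the Paley-Zygmund and Markov inequalities, $V\simeq(1+v_j)^2$ with probability at least $c$. This gives the lower bound.
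\end{proof}

\begin{lemma}\label{Lem:Conc}
Let $j\ge j_0$. Let $F:\cube\times\R\to[0,1]$ be measurable, possibly depending on $W_{<j}$, with each $F(x,\cdot)$ being $1$-Lipschitz and of total variation at most $1$. For a Borel set $B$, put $T=\int_BF(x,W(x))d\mu(x)$. Then, for $0<\eta\le1$,
$$\Var_jT\le C\theta_j^22^{-jd}|B|,\qquad\mathbb P_j(|T-\mathbb E_jT|\ge\eta)\le2\exp(-c\eta^22^{jd}/\theta_j).$$
\end{lemma}

\begin{proof}
Reveal the coefficients of levels $i\ge j$ one at a time, level by level, and consider the Doob martingale of $T$. By Lemma \ref{Lem:Marg}, the map $t\mapsto EF(x,t+W_{\ge i+1}(x))$ has Lipschitz constant at most $\min(1,C/v_{i+1})\le C/(1+v_i)$. Given the past, the increment at $(i,k)$ is therefore a centered function of $\xi_{ik}$ with Lipschitz constant $L_{ik}\le C\theta_j\int_B|\phi_{ik}|$. By (W1),
$$\max L_{ik}\le C\theta_j2^{-jd},\qquad\sum L_{ik}^2\le C\theta_j^22^{-jd}|B|.$$
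This proves the variance bound. For an $L$-Lipschitz function $u$ and $|t|L\le1$, symmetrization with an independent copy $\xi'$ gives
$$Ee^{t(u(\xi)-Eu(\xi))}\le E\cosh(tL(\xi-\xi'))=(1-t^2L^2/2)^{-2}\le e^{2t^2L^2}.$$
Hence $\log\mathbb E_je^{t(T-\mathbb E_jT)}\le Ct^2\theta_j^22^{-jd}$ for $|t|\le c2^{jd}/\theta_j$. Apply Markov's inequality with $|t|$ a small multiple of $\eta2^{jd}/\theta_j$, and use $\theta_j\le1$.
\end{proof}

\begin{lemma}\label{Lem:Diffuse}
Suppose that $\kappa\le p_0\le1-\kappa$ on a cube $U$, with $\kappa>0$. There are $c,K>0$, depending on $p_0$ only through $\kappa$ and $U$, such that the following holds for all $n$ and all large $j$. There is an event $\Ecal$ with $P_{p_0}(\Ecal^c)\le e^{-2^{jd}/2}$ and
$$\int P_p(\Ecal)\,d\Pi_\lambda\le2e^{-c2^{jd}}\qquad\text{whenever}\quad\theta_j>K\sqrt{2^{jd}/n}.$$
\end{lemma}

\begin{proof}
Fix a large integer $m$, depending on the basis, and condition on $u=W_{<j}$. We first show that, for every $Q\in\Dcal_j$ contained in $U$,
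\begin{equation}\label{Eq:Anti}
\mathbb P_j\Big(\max_{R\in\Dcal_{j+m},\,R\subset Q}|\langle p-p_0\rangle_R|\ge c\theta_j\Big)\ge c.
\end{equation}

Suppose first that $\sup_Q|u|>A(1+v_j)$. By (W2), on some such $R$ we have $|u|\ge A(1+v_j)/2$, say with $u$ negative. As $H$ is the distribution function of $\zeta$, Chebyshev's inequality gives $\mathbb E_j\langle p\rangle_R\le C/A^2$, which is at most $\kappa/4$ for a large fixed $A$. So $\langle p\rangle_R\le\kappa/2$ with probability at least $1/2$, and \eqref{Eq:Anti} holds.

Now suppose that $\sup_Q|u|\le A(1+v_j)$. By (W4) and (W1), there are such a cube $R$ and a wavelet $\phi_{ik}$, with $j\le i\le j+m_0$, that has constant sign and modulus at least $c$ on $R$. Let $T=\langle p\rangle_R$. By Lemma \ref{Lem:Marg}, $\mathbb E_j[T|\xi_{ik}]$ is a monotone function of $\xi_{ik}$ whose derivative has modulus at least $c\theta_j$ on $[-1,1]$. For a conditionally independent copy $T'$, Jensen's inequality gives $\mathbb E_j|T-T'|\ge c\theta_j$. Lemma \ref{Lem:Conc} gives $\mathbb E_j|T-T'|^2\le C\theta_j^2$. By the Paley-Zygmund inequality, $|T-T'|\ge c\theta_j$ with probability at least $c$. This implies \eqref{Eq:Anti}.

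Choose $c2^{jd}$ cubes $Q\subset U$ such that no wavelet of level $j$ or higher meets two of them. Their events in \eqref{Eq:Anti} are conditionally independent. With $D(p):=\sum_{R\in\Dcal_{j+m}}|\int_R(p-p_0)d\mu|$, Hoeffding's inequality gives
$$\Pi_\lambda(D(p)\le c\theta_j)\le e^{-c2^{jd}}.$$
Let $\hat D(p):=\sum_{R\in\Dcal_{j+m}}|n^{-1}\sum_iY_i\1_R(X_i)-\int_Rp\,d\mu|$ and $t:=\sqrt{2^{(j+m)d}/n}$. For every $p$ we have $E_p\hat D(p)\le\sum_R\sqrt{\mu(R)/n}\le t$. The bounded differences inequality then gives $P_p(\hat D(p)>2t)\le e^{-nt^2/2}$. Take $\Ecal=\{\hat D(p_0)\le2t\}$. By the triangle inequality, $P_p(\Ecal)\le e^{-nt^2/2}$ whenever $D(p)>4t$. The claim follows for $K$ large.
\end{proof}

\begin{lemma}\label{Lem:Net}
Given $a_*\in(0,\bar a]$ and $K,K'>0$, there is $C$ with the following property. For all $J>j_0$ and $\eps>0$ there is a set $\Ncal$ of at most $\exp(C2^{Jd})$ functions such that, whenever $a\ge a_*$ and $s_J\le K\eps$,
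$$\Pi_\lambda\Big(\min_{u\in\Ncal}\|W-u\|_\infty>C\eps\Big)\le e^{-K'2^{Jd}},\qquad\Pi_\lambda(\|W\|_\infty\le C\eps)\ge e^{-C2^{Jd}}.$$
With $W_{<J}$ in place of $W$, the condition $a\ge a_*$ is not needed.
\end{lemma}

\begin{proof}
Let $h_j=K\eps2^{-|j-J|a_*/2}$, and let $l_{jk}$ be $s_j\xi_{jk}/h_j$ rounded to an integer towards zero. Then $\|W-\sum h_jl_{jk}\phi_{jk}\|_\infty\le C\eps$. We have $h_j/s_j\ge b_j$, where $b_j:=2^{-2\bar a(J-j)}$ for $j<J$ and $b_j:=2^{(j-J)a_*/2}$ for $j\ge J$. Only the second case uses $a\ge a_*$. Thus $b_j|l_{jk}|\le|\xi_{jk}|\1\{|\xi_{jk}|\ge b_j\}$, and
$$E\exp\Big(\sum b_j|l_{jk}|\Big)\le\exp\Big(C\sum_j2^{jd}e^{-cb_j}\Big)\le e^{C_22^{Jd}}.$$
So $\sum b_j|l_{jk}|\le t:=(C_2+K')2^{Jd}$, except with probability $e^{-K'2^{Jd}}$. The number of integer arrays obeying this bound is at most
$$e^t\prod_{j,k}\sum_{l\in\mathbb Z}e^{-b_j|l|}=e^t\prod_{j,k}\coth(b_j/2)\le e^{C2^{Jd}}.$$
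Finally, all the $l_{jk}$ vanish with probability at least $\prod_{j,k}(1-e^{-\sqrt2b_j})\ge e^{-C2^{Jd}}$.
\end{proof}

\begin{lemma}\label{Lem:Edge}
Consider the setting of Theorem \ref{Theo:Incons}, with $\eps_n$ and $J$ as in \eqref{Eq:Scales} and $q$ small enough in terms of $\Delta$. Let $v_*=\sqrt{c_0\Delta}$, where $c_0>0$ is a small constant depending only on the basis. For every $K$ there are $c>0$, independent of $q$ and $f$, and events with $P_{p_0}(\Ecal_n)\to1$, such that for large $n$
$$\int P_p(\Ecal_n)\,d\Pi_\lambda\le e^{-cn\eps_n^2}\qquad\text{whenever}\quad\theta_J\le K\eps_n,\quad v_J\le v_*.$$
\end{lemma}

\begin{proof}
Choose $j$ with $q2^{-j\beta}\simeq\eps_n^2$. By \eqref{Eq:Scales}, $2^{j(d-\beta)}\simeq n\eps_n^3$ and $2^{jd}\simeq nq\eps_n$. Hence $j>J$ for large $n$, so that $v_j\le v_*$ and $s_j\le K(1+v_*)\eps_n$. Write $u=W_{<j}$ and $N=W_{\ge j}$.

Let $m$ be a constant to be fixed below. For a pair $R^\pm\in\Dcal_{j+m}$ from (S2), let $\Ocal$ be the union of the cubes in $\Dcal_j$ that meet the convex hull of $R^+\cup R^-$. Select $M_n\simeq n\eps_n^3$ pairs such that no wavelet of level $j$ or higher meets two of the sets $\Ocal$. For large $n$, we have $q/2\le p_0\le qe^\Delta$ on each of these sets.

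\emph{Step 1: the coarse levels cannot produce the jump.} We claim that, for a given $\Ocal$, the conditions
$$\text{(a)}\ \ \max\{\langle e^N\rangle_R,\langle e^{-N}\rangle_R\}\le e^{\Delta/10},\qquad\text{(b)}\ \ |\log\langle p\rangle_R-\log\langle p_0\rangle_R|\le\Delta/10$$
cannot both hold for all $R\in\Dcal_{j+m}$ contained in $\Ocal$. Suppose that they do. Since $H(t+y)$ is concave in $e^y$, and $1-H(t)=H(-t)$, condition (a) and Jensen's inequality give
$$H\big(\min_Ru-\Delta/10\big)\le\langle p\rangle_R\le H\big(\max_Ru+\Delta/10\big).$$
For small $q$, we have $|H^{-1}(y)-\log y|\le\Delta/10$ when $y\le qe^{2\Delta}$. By (b) and continuity, each $R$ thus contains a point $x_R$ with
$$|u(x_R)-\log\langle p_0\rangle_R|\le3\Delta/10.$$
Apply (W2) to $u-\log q$ on a cube $Q\in\Dcal_j$ in $\Ocal$. We obtain $\sup_Q|u-\log q|\le C+C2^{-m}\sup_Q|u-\log q|$, with $C$ independent of $m$. For large $m$ the supremum is at most $2C$. Using (W2) again along the segment joining the two points, $|u(x_{R^+})-u(x_{R^-})|\le C2^{-m}$. We fix $m$ so that this is less than $\Delta/3$. On the other hand, $\log\langle p_0\rangle_{R^+}-\log\langle p_0\rangle_{R^-}=\Delta+o(1)$, so the same difference is at least $2\Delta/5-o(1)$. This is a contradiction.

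\emph{Step 2: violating (a) is expensive.} We use the moment computation for multiplicative chaos, cf.~\cite{K85}. Let $r=\lfloor c'/\eps_n\rfloor$ with $c'$ small, and let $x_1,\dots,x_r\in R$. The coefficient of each $\xi_{ik}$ in $\sum_lN(x_l)$ has modulus at most $Crs_j\le1$, and $Ee^{t\xi}\le e^{t^2}$ for $|t|\le1$. Two points $x,x'$ share a wavelet support at no more than $\log_2(C2^{-j}/|x-x'|)$ of the levels from $j$ on. Therefore
$$\log Ee^{\pm\sum_lN(x_l)}\le\Var\sum_lN(x_l)\le C_3rv_j^2+Cs_j^2\sum_{l\ne l'}\log\frac{C2^{-j}}{|x_l-x_{l'}|},$$
where $C_3$ depends only on the basis. Choose $c'$ so that $Cs_j^2r^2\le1/2$. Average over independent points $x_l\sim\mu(\cdot|R)$, and apply Jensen's inequality to the mean over the pairs $(l,l')$. This gives
$$E\langle e^{\pm N}\rangle_R^r\le e^{C_3rv_j^2}\,E\big(C2^{-j}/|x_1-x_2|\big)^{1/2}\le Ce^{C_3rv_*^2}.$$
With $c_0=1/(20C_3)$, Markov's inequality shows that (a) fails somewhere in a given $\Ocal$ with probability at most $Ce^{-r\Delta/20}$. These events are independent across the sets $\Ocal$. So (a) fails in at least half of them with prior probability at most $2^{M_n}(Ce^{-c/\eps_n})^{M_n/2}\le e^{-cn\eps_n^2}$.

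\emph{Step 3: violating (b) is detected.} In the remaining case, by Step 1, (b) fails in at least half of the sets $\Ocal$. Each failure gives a cube with $|\int_R(p-p_0)d\mu|\ge cq2^{-jd}$, and at least $M_n/4$ of these integrals have the same sign. Let $\mathcal B$ be the family of unions of cubes in $\Dcal_{j+m}$ contained in the selected sets $\Ocal$. Since $M_nq2^{-jd}\simeq\eps_n^2$, some $B\in\mathcal B$ has $t:=|\int_B(p-p_0)d\mu|\ge2c_1\eps_n^2$, and every $B\in\mathcal B$ has $\int_Bp_0d\mu\le C\eps_n^2$. Define
$$\Ecal_n:=\Big\{\max_{B\in\mathcal B}\Big|\frac1n\sum_iY_i\1_B(X_i)-\int_Bp_0d\mu\Big|\le c_1\eps_n^2\Big\}.$$
Bernstein's inequality gives $P_{p_0}(\Ecal_n^c)\le2^{CM_n+1}e^{-cn\eps_n^2}\to0$, because $M_n=o(n\eps_n^2)$. For $p$ as above, it gives $P_p(\Ecal_n)\le2\exp(-cnt^2/(t+C\eps_n^2))\le2e^{-cn\eps_n^2}$.
\end{proof}

\begin{lemma}\label{Lem:Evidence}
Fix $\sigma\ge1$, let $G$ be as in \eqref{Eq:G}, and let $p_0$ be bounded away from $0$ and $1$. Let $\delta_n$ be a constant multiple of $n^{-r}$, with $0<r<1/2$, and let $\Lambda_n$ be as in \eqref{Eq:Box}. Let $z_n$ be uniformly bounded functions with $\int\chi_{z_n}^2d\mu\le\delta_n^2$. Then
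$$\inf_{\lambda\in\Lambda_n}P_{p_0}\Big(\int\frac{L^{(n)}(H\circ(\sigma z_n+W))}{L^{(n)}(p_0)}\,d\Pi_\lambda(W)\ge e^{-Cn\delta_n^2}\Big)\to1,$$
where $C$ depends only on the basis and on $\mu$.
\end{lemma}

\begin{proof}
Write $\delta=\delta_n$ and $z=z_n$. Constants $C$ depend only on the basis and $\mu$. Those in $O(\cdot)$ may also depend on $\sigma$, $p_0$ and the bound on $z$. All estimates are uniform over $\Lambda_n$ and hold for large $n$. Put $\bar s_j=s_j/\sigma\le2\delta$, and choose levels with $2^{J_1d}\simeq n\delta^2$ and $2^{J_2d}\simeq n^3$. Split $W/\sigma=V+N$, where $V=W_{<J_2}/\sigma$.

\emph{Step 1: the variance of the nugget is nearly constant.} Let $\gamma(x):=\Var N(x)=\sum_{j\ge J_2}\bar s_j^2\Gamma_j(x)$. By \eqref{Eq:Box},
$$(2^d-1)\sum_{j\ge J_2}\bar s_j^2=1+O(\delta^2\log n),\qquad\sum_{j\ge J_2}\bar s_j^4\le C\delta^2.$$
In particular $\gamma\le C$. Let $\mathsf A_j$ denote Lebesgue averaging over the cubes in $\Dcal_j$, and write
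$$\Gamma_j=\mathsf A_j\Gamma_j+\sum_{l\ge0}(\mathsf A_{j+l+1}-\mathsf A_{j+l})\Gamma_j.$$
By (W3), $\|\mathsf A_j\Gamma_j-(2^d-1)\|_4\le C2^{-j/4}$. For fixed $l$, the remaining terms form a sequence in $j$ of dyadic martingale differences, bounded by $C2^{-l}$ by (W1). By Azuma's inequality, their sum with weights $\bar s_j^2$ has $L^4$-norm at most $C2^{-l}\delta$. Summing over $l$,
\begin{equation}\label{Eq:Gamma}
\|\gamma-1\|_4\le C\delta.
\end{equation}

\emph{Step 2: integrating out the nugget.} With probability $1-O(1/n)$, no wavelet of level $J_2$ or higher has two design points in its support. The $N(X_i)$ are then independent given the design. Put $G_x(t):=EH(\sigma(t+N(x)))$ and $y_i:=2Y_i-1$. On this event the integral in the statement equals $E_V\exp\sum_i\ell_i(V(X_i))$, where
$$\ell_i(t):=\log G_{X_i}\big(y_i(z(X_i)+t)\big)-\log\big(p_0(X_i)^{Y_i}(1-p_0(X_i))^{1-Y_i}\big).$$
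We bound the latter expression without conditioning on the event. The function $G_x$ is the distribution function of a symmetric log-concave law, so $\ell_i$ is concave. Since $|H^{(l)}|\le C_lH$, the first three derivatives of $\ell_i$ are $O(1)$ on $\R$.

Replace the Laplace variables in $N(x)$ one at a time by standard normal ones, which have the same first three moments. This changes $G_x$ and $G_x'$ by $O(\sum_{j\ge J_2}\bar s_j^4)=O(\delta^2)$. Now expand in the variance, using the heat equation. With $e:=|\gamma-1|+\delta$ we obtain, uniformly on $\R$,
\begin{equation}\label{Eq:Link}
G_x=G+\tfrac12(\gamma(x)-1)G''+O(e(x)^2),\qquad G_x'=G'+O(e(x)).
\end{equation}
The numbers $G'(t)$ and $G''(t)$ are the covariances of $H(\sigma(t+Z))\in[0,1]$ with $Z$ and with $Z^2-1$. Hence, whatever the value of $\sigma$,
\begin{equation}\label{Eq:CS}
G'^2\le G(1-G),\qquad G''^2\le2G(1-G).
\end{equation}
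Let $\tilde p(x):=G_x(z(x))$, which is bounded away from $0$ and $1$, and set
$$\tilde\chi:=\frac{|p_0-\tilde p|}{\sqrt{\tilde p(1-\tilde p)}},\qquad\iota(x):=\frac{G_x'(z(x))^2}{\tilde p(x)(1-\tilde p(x))}.$$
By \eqref{Eq:Link} and \eqref{Eq:CS}, we have $\iota\le1+O(e)$ and $\tilde\chi\le\chi_z+|\gamma-1|+O(e\chi_z+e^2)$. As $\chi_z=O(1)$, \eqref{Eq:Gamma} gives $\|e\chi_z\|_2\le\|e\|_4\|\chi_z\|_4=O(\delta^{3/2})$. Therefore
\begin{equation}\label{Eq:Chi}
\int\tilde\chi^2d\mu\le C\delta^2.
\end{equation}
The independent variables $\ell_i(0)$ have mean at least $-\int\tilde\chi^2d\mu$ and variance $O(\delta^2)$. Thus $\sum_i\ell_i(0)\ge-Cn\delta^2$ with probability tending to one.

Let $A_i:=\ell_i'(0)$ and $B_i:=\ell_i''(0)\le0$. With $x=X_i$, direct computation gives
$$A_i=G_x'(z(x))\frac{Y_i-\tilde p(x)}{\tilde p(x)(1-\tilde p(x))},\qquad A_i^2+B_i=G_x''(z(x))\frac{Y_i-\tilde p(x)}{\tilde p(x)(1-\tilde p(x))}.$$
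Put $\bar A_i:=E_{p_0}[A_i|X_i]$, $A_i^0:=A_i-\bar A_i$ and $I(x):=E_{p_0}[A_i^2|X_i=x]$. Then
$$|\bar A_i|=(\sqrt\iota\,\tilde\chi)(X_i),\qquad I\le1+O(e+\tilde\chi),\qquad E_{p_0}[A_i^2+B_i|X_i]=O(\tilde\chi(X_i)).$$
Together with \eqref{Eq:Gamma} and \eqref{Eq:Chi}, this gives
\begin{equation}\label{Eq:Scores}
E_{p_0}|\bar A_i|\le C\delta,\quad\int I^2d\mu\le2,\quad E_{p_0}|B_i|\le2,\quad E_{p_0}[(A_i^0)^2+B_i|X_i]=O(\tilde\chi(X_i)).
\end{equation}

\emph{Step 3: the intermediate levels.} Applying Jensen's inequality under the prior would cost $n\delta^2$ for each of the $O(\log n)$ levels between $J_1$ and $J_2$, which is too much. We tilt these levels towards the data instead. For $J_1\le j<J_2$, set
$$t_{jk}:=\bar s_j\sum_iA_i^0\phi_{jk}(X_i),\qquad c_j:=(j-J_1+1)^{-2},\qquad\tilde t_{jk}:=t_{jk}\1\{|t_{jk}|\le c_j\}.$$
Sums involving $t_{jk}$ run over these levels. Define a product measure $\nu$ on the coefficients of $V$ as follows. For $j<J_1$, condition $\xi_{jk}$ on $|\xi_{jk}|\le2^{j-J_1}$. The total relative entropy of these factors is at most $C\sum_{j<J_1}2^{jd}(J_1-j)\le Cn\delta^2$. For $J_1\le j<J_2$, tilt the law of $\xi_{jk}$ by $e^{\tilde t_{jk}\xi_{jk}}$.

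The cumulant function of the Laplace law is $\kappa(t)=-\log(1-t^2/2)\ge t^2/2$. So a tilted factor has mean $\kappa'(\tilde t_{jk})$ of modulus at most $2c_j$, variance at most $1+Cc_j^2$, and relative entropy $t_{jk}\kappa'(\tilde t_{jk})-\kappa(\tilde t_{jk})$. With $\Kcal(x,x'):=\sum_{J_1\le j<J_2}\sum_k\bar s_j^2\phi_{jk}(x)\phi_{jk}(x')$, it follows that
$$|E_\nu V(x)|\le C\delta,\qquad E_\nu V(x)^2\le\Kcal(x,x)+C\delta^2,\qquad E_\nu|V(x)|^3=O(\delta^3\log^3n).$$
Use the expansion $\ell_i(t)-\ell_i(0)\ge A_it+B_it^2/2-O(|t|^3)$ and the inequality $\log E_Ve^F\ge E_\nu F-KL(\nu\,|\,\text{prior})$. This yields
\begin{equation}\label{Eq:Var}
\begin{split}
\log E_Ve^{\sum_i(\ell_i(V(X_i))-\ell_i(0))}\ge\ &\frac12\Big[\sum_{j,k}t_{jk}^2+\sum_iB_i\Kcal(X_i,X_i)\Big]-2\Lcal\\
&-C\delta\sum_i|\bar A_i|-C\delta^2\sum_i|B_i|-Cn\delta^2,
\end{split}
\end{equation}
where $\Lcal:=\sum_{j,k}(|t_{jk}|-c_j/2)_+^2$. Here we used $t_{jk}^2-\tilde t_{jk}^2\le4(|t_{jk}|-c_j/2)_+^2$ and $\delta\log^3n\to0$.

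\emph{Step 4: the random terms.} By \eqref{Eq:Chi}, \eqref{Eq:Scores} and Chebyshev's inequality, the second line of \eqref{Eq:Var} is at least $-Cn\delta^2$ with probability tending to one. The two sums in the bracket cancel to leading order. Indeed, the bracket equals
$$\sum_i\big((A_i^0)^2+B_i\big)\Kcal(X_i,X_i)+\sum_{i\ne i'}A_i^0A_{i'}^0\Kcal(X_i,X_{i'}).$$
Since $\Kcal(x,x)=O(\delta^2\log n)$, by \eqref{Eq:Scores} the first sum has mean $O(n\delta^3\log n)$ and variance $O(n\delta^4\log^2n)$. The second is a degenerate $U$-statistic. By orthogonality of the wavelets, its variance is $O(n^2\iint\Kcal^2)=O(n^2\delta^42^{-J_1d})=O(n\delta^2)$. So the bracket is $o_P(n\delta^2)$.

It remains to bound $\Lcal$. Each $t_{jk}$ is a sum of independent centered terms, so
$$E_{p_0}t_{jk}^4\le3\Big(n\bar s_j^2\int\phi_{jk}^2I\,d\mu\Big)^2+O(n\delta^42^{-jd}).$$
By the Cauchy-Schwarz inequality and \eqref{Eq:Scores}, $\sum_kE_{p_0}t_{jk}^4\le Cn\delta^22^{-(j-J_1)d}+O(n\delta^4)$. As $\Lcal\le4\sum t_{jk}^4/c_j^2$, we get
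$$E_{p_0}\Lcal\le Cn\delta^2+O(n\delta^4\log^5n)\le Cn\delta^2.$$
Deleting one observation changes $O(\log n)$ of the $t_{jk}$, each by $O(\delta)$. The values after deletion are independent of that observation and have second moments $O(1)$. The Efron-Stein inequality gives $\Var\Lcal=O(n\delta^2\log^2n)=o(n^2\delta^4)$. Hence $\Lcal\le Cn\delta^2$ with probability tending to one. Inserting these bounds in \eqref{Eq:Var}, and adding the bound on $\sum_i\ell_i(0)$, proves the lemma.
\end{proof}

\end{document}
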